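\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\wmin}{w_{\min}}
\newcommand{\wlo}{w^{-}}
\newcommand{\whi}{w^{+}}
\newcommand{\vrep}{\widehat{v}}
\newcommand{\Gm}{\Gamma}
\newcommand{\wf}{\mathrm{wf}}
\newcommand{\gp}{\mathrm{gp}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{A Single-Price Proof of the Intra-Group Loss Bound for the Fractional Knapsack Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Chakraborty's grouped rule for the fractional knapsack problem funds groups of similar items in turn and divides the share of the last funded group by water-filling. Suppose a group has total capacity $U_G$, positive costs in $[\wlo,\whi]$, and values within $\varepsilon_v$ of $\vrep>0$. The main theorem about the rule bounds the loss inside this group by $U_G\bigl(\vrep\,\frac{\whi-\wlo}{\whi+\wlo}+\varepsilon_v\bigr)$. We prove this theorem in two lines by charging the price $2\vrep/(\whi+\wlo)$ for each unit of budget. The proof gives an $\ell_1$ estimate, which also accounts for the sharp factor $1-\frac1k$ for groups of $k\ge2$ items with unit ceilings. For a binding budget $C$, a second choice of price shows that the overall loss exceeds that of the boundary group by at most $\omega C$, where $\omega$ is the largest ratio inversion between groups. Boundary localisation for order-compatible groupings is the case $\omega=0$. The bounds are Chakraborty's. The contribution is a shorter, self-contained derivation with the same hypotheses and constants.
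\end{abstract}

\section{Motivation: Comparing Allocations at a Price}\label{sec:motivation}
\noindent
Let the items be indexed by $[n]\coloneqq\{0,\dots,n-1\}$, with values $v_i>0$, costs $w_i>0$, ceilings $u_i\in[0,1]$ and ratios $\rho_i\coloneqq v_i/w_i$. An \emph{allocation} on $S\subseteq[n]$ is a vector $z\in\prod_{i\in S}[0,u_i]$. Its value is $v\cdot z\coloneqq\sum_{i\in S}v_iz_i$, and it spends $w\cdot z\coloneqq\sum_{i\in S}w_iz_i$. Put $U_S\coloneqq\sum_{i\in S}u_i$ and $F^w_S\coloneqq\sum_{i\in S}w_iu_i$. The fractional knapsack problem with budget $C$ is
\begin{equation}
    V^\star(C)\coloneqq\max\{v\cdot z:\ z\text{ is an allocation on }[n],\ w\cdot z\le C\}.
    \label{eq:P}
\end{equation}
As in~\cite{chakraborty2026}, the budget is always binding: $0\le C<F^w_{[n]}$.

Dantzig's greedy rule~\cite{dantzig1957} solves~\eqref{eq:P}, but its output can jump when two nearly equal ratios change places. Chakraborty~\cite{chakraborty2026} therefore proposed ranking only groups of similar items. The main theorem of that paper~\cite[Theorem~8]{chakraborty2026} bounds the value lost inside a group, and~\cite[Theorem~12]{chakraborty2026} carries the bound over to the whole instance when the groups respect the order of the ratios. We derive both from the following familiar form of weak duality.

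\begin{lemma}[Price inequality]\label{lem:price}
Let $x$ and $z$ be allocations on $S$ with $w\cdot x\le w\cdot z$. For every price $\lambda\ge0$,
\begin{equation}
    v\cdot(x-z)\ \le\ \sum_{i\in S}(v_i-\lambda w_i)(x_i-z_i).
    \label{eq:price}
\end{equation}
\end{lemma}

\begin{proof}
The right side minus the left side is $\lambda\,w\cdot(z-x)\ge0$.
\end{proof}

\noindent
The price need not be an optimal multiplier. Among similar items, one explicit price makes all the net values $v_i-\lambda w_i$ small at once, and this is enough to prove the main theorem. Section~\ref{sec:algorithm} recalls the rule, and Section~\ref{sec:guarantees} gives the proofs.

\section{The Grouped Allocation Rule}\label{sec:algorithm}
\noindent
The model and the rule in this section are those of~\cite{chakraborty2026}.

\begin{assumption}[Lipschitz data]\label{as:data}
There are points $a_i$ of a metric space $(A,d)$ such that $v_i=v(a_i)$ and $w_i=w(a_i)$. Here $v\colon A\to(0,v_{\max}]$ is $L_v$-Lipschitz, $w\colon A\to[\wmin,\infty)$ is $L_w$-Lipschitz, and $\wmin>0$.
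\end{assumption}

\begin{definition}[Metric grouping]\label{def:grouping}
A \emph{metric grouping} of tolerance $\delta>0$ partitions $[n]$ into non-empty groups $G_0,\dots,G_{m-1}$ and gives each $G_k$ a representative $\widehat a_k\in A$ within distance $\delta$ of every $a_i$, $i\in G_k$. The groups are numbered so that $v(\widehat a_k)/w(\widehat a_k)$ is non-increasing in $k$.
\end{definition}

\noindent
For a group $G$ with representative $\widehat a$, write $\vrep\coloneqq v(\widehat a)$, $\wlo\coloneqq\min_{i\in G}w_i$ and $\whi\coloneqq\max_{i\in G}w_i$, adding the group as a subscript when necessary. The Lipschitz conditions give
\begin{equation}
    |v_i-\vrep|\le\varepsilon_v\coloneqq L_v\delta\quad(i\in G),
    \qquad \whi-\wlo\le2L_w\delta .
    \label{eq:eps}
\end{equation}

\begin{definition}[Water-filling]\label{def:wf}
For a share $c\in[0,F^w_G]$, the allocation $z^\wf(c)$ on $G$ has coordinates $\min\{u_i,\zeta\}$, with the level $\zeta\in[0,1]$ chosen so that it spends exactly $c$.
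\end{definition}

\noindent
Such a level exists by the intermediate value theorem. The resulting vector is unique, because each coordinate is non-decreasing in $\zeta$ and all costs are positive.

The \emph{boundary group} $\Gm\coloneqq G_{k^\star}$ is the first group for which $\sum_{k\le k^\star}F^w_{G_k}>C$. Let $\Gm^-$ and $\Gm^+$ be the unions of the earlier and the later groups, and let $c^\star\coloneqq C-F^w_{\Gm^-}\in[0,F^w_\Gm)$. The \emph{grouped allocation} $z^\gp$ equals $u$ on $\Gm^-$, equals $z^\wf(c^\star)$ on $\Gm$, and vanishes on $\Gm^+$. Its value is denoted by $V^\gp(C)$.

\section{Theoretical Guarantees}\label{sec:guarantees}
\noindent
Assumption~\ref{as:data} is in force throughout, and every group belongs to a metric grouping. Given a group $G$ and a share $c\in[0,F^w_G]$, let $z^G$ have the largest value among the allocations on $G$ that spend at most $c$. The intra-group loss and the overall loss are
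\[
    \Delta_G(c)\coloneqq v\cdot\bigl(z^G-z^\wf(c)\bigr),
    \qquad
    E(C)\coloneqq V^\star(C)-V^\gp(C).
\]
Both are non-negative. We abbreviate
\begin{equation}
    B_G\ \coloneqq\ \vrep\,\frac{\whi-\wlo}{\whi+\wlo}+\varepsilon_v .
    \label{eq:B}
\end{equation}

\begin{theorem}[Intra-group loss; {\cite[Theorem~8]{chakraborty2026}}]\label{th:inner}
Each group $G$ and share $c\in[0,F^w_G]$ satisfy
\begin{equation}
    \Delta_G(c)\ \le\ U_GB_G\ \le\ |G|\,B_G\ \le\ |G|\Bigl(\frac{\vrep L_w}{\wmin}+L_v\Bigr)\delta .
    \label{eq:inner}
\end{equation}
\end{theorem}

\begin{proof}
Let $\bar w\coloneqq(\whi+\wlo)/2$ and take the price $\lambda\coloneqq\vrep/\bar w$. For every $i\in G$,
\begin{equation}
    |v_i-\lambda w_i|\ \le\ |v_i-\vrep|+\lambda\,|\bar w-w_i|\ \le\ \varepsilon_v+\lambda\,\frac{\whi-\wlo}{2}\ =\ B_G .
    \label{eq:net}
\end{equation}
Since $w\cdot z^G\le c=w\cdot z^\wf$ and $z^G_i,z^\wf_i\in[0,u_i]$, Lemma~\ref{lem:price} gives
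\begin{equation}
    \Delta_G(c)\ \le\ B_G\,\|z^G-z^\wf\|_1\ \le\ B_GU_G .
    \label{eq:l1}
\end{equation}
The other two inequalities follow from $u_i\le1$, $\whi+\wlo\ge2\wmin$ and~\eqref{eq:eps}.
\end{proof}

\noindent
In~\eqref{eq:net} and~\eqref{eq:l1}, $\varepsilon_v$ may be replaced by any upper bound on the numbers $|v_i-\vrep|$. In particular, it may be replaced by $0$ when all values in $G$ equal $\vrep$. The $\ell_1$ distance in~\eqref{eq:l1} also leads to the sharp constants.

\begin{theorem}[Tightness; {\cite[Theorem~9]{chakraborty2026}}]\label{th:tight}
Fix $k\ge2$. Over all groups of $k$ items with $U_GB_G>0$, and all shares $c$, the supremum of $\Delta_G(c)/(U_GB_G)$ is $1$. Over those whose ceilings all equal $1$, it is $1-\frac1k$. Both statements remain true for groups with $v_i=\vrep$ for all $i$, with $0$ in place of $\varepsilon_v$.
\end{theorem}

\begin{proof}
The upper bound $1$ is~\eqref{eq:l1}. Now let all ceilings be $1$, so that $z^\wf=(\zeta,\dots,\zeta)$. The optimum $z^G$ spends all of $c$, since otherwise one of its coordinates could be raised. Hence $\zeta$ is the $w$-weighted mean of the coordinates of $z^G$, and it lies between the smallest and the largest of them. These two coordinates together contribute $\max_iz^G_i-\min_iz^G_i\le1$ to $\|z^G-z^\wf\|_1$. Each of the other $k-2$ contributes at most $1$. By~\eqref{eq:l1},
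\[
    \Delta_G(c)\ \le\ (k-1)B_G\ =\ \Bigl(1-\frac1k\Bigr)U_GB_G .
\]

For the lower bounds, let $r>1$, $\zeta\coloneqq\frac{k-1}{k-1+r}$ and $t\in\{\zeta,1\}$, and take
\[
    v=(1,\dots,1),\qquad w=(1,\dots,1,r),\qquad u=(1,\dots,1,t),\qquad c=k-1 .
\]
This is a group with $\vrep=1$ and $\varepsilon_v=0$: use $A=[1,r]$, $v(a)=1$, $w(a)=a$ and $\delta=r-1$. Water-filling gives $\zeta$ to every item, while $(1,\dots,1,0)$ spends $c$ and has value $k-1$. As $0<B_G<1$,
\[
    \frac{\Delta_G(c)}{U_GB_G}\ \ge\ \frac{k-1-k\zeta}{k-1+t}.
\]
Let $r\to\infty$, so that $\zeta\to0$. The right side tends to $1$ for $t=\zeta$ and to $1-\frac1k$ for $t=1$.
\end{proof}

\noindent
To pass from one group to the whole instance, we measure how far the order of the groups departs from the order of the ratios.

\begin{definition}[Overlap and order-compatibility]\label{def:overlap}
The \emph{overlap} of a grouping is the least $\omega\ge0$ such that $\rho_l\le\rho_i+\omega$ whenever $i$ lies in an earlier group than $l$. The grouping is \emph{order-compatible} if $\omega=0$.
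\end{definition}

\noindent
The relative loss in~\cite{chakraborty2026} is expressed through a \emph{clearing price}. This is a number $\nu^\star\ge0$ for which some feasible $z$ in~\eqref{eq:P} has $z_i=u_i$ when $\rho_i>\nu^\star$, has $z_i=0$ when $\rho_i<\nu^\star$, and satisfies $\nu^\star(C-w\cdot z)=0$. We need this notion only for~\eqref{eq:relative} below.

\begin{theorem}[Boundary localisation; {\cite[Theorem~12 and Proposition~13]{chakraborty2026}}]\label{th:localise}
For every metric grouping and every budget $0\le C<F^w_{[n]}$,
\begin{equation}
    \Delta_\Gm(c^\star)\ \le\ E(C)\ \le\ \Delta_\Gm(c^\star)+\omega C .
    \label{eq:overlap}
\end{equation}
If the grouping is order-compatible, the following also hold.
\begin{enumerate}[label=(\roman*)]
    \item Some optimal solution of~\eqref{eq:P} agrees with $z^\gp$ outside $\Gm$ and spends $c^\star$ on $\Gm$. Moreover, $E(C)=\Delta_\Gm(c^\star)\le U_\Gm B_\Gm$.
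    \item If no group has more than $K$ items, then
    \begin{equation}
        \frac{E(C)}{n}\ \le\ \frac Kn\Bigl(\frac{\vrep_\Gm L_w}{\wmin}+L_v\Bigr)\delta .
        \label{eq:per-item}
    \end{equation}
    For fixed $L_v$, $L_w$ and $\delta$, this is $\mathcal O(K/n)$ uniformly over instances with $\vrep_\Gm$ and $1/\wmin$ bounded.
    \item A clearing price exists, and every clearing price $\nu^\star$ is positive. If $C>0$, each of them satisfies
    \begin{equation}
        \frac{E(C)}{V^\star(C)}\ \le\ \frac{U_\Gm B_\Gm}{\nu^\star C}.
        \label{eq:relative}
    \end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
List the items group by group, and by non-increasing ratio within each group. Then $\rho_l\le\rho_i+\omega$ whenever $i$ is listed no later than $l$. Fill the items to their ceilings in this order, stopping when exactly $C$ has been spent, and call the result $y$. It agrees with $z^\gp$ outside $\Gm$ and spends $c^\star$ on $\Gm$.

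Take the price $\lambda\coloneqq\max\{\rho_l:y_l<u_l\}$, which exists because $C<F^w_{[n]}$. An item with $y_i>0$ is listed no later than any item with $y_l<u_l$. Therefore
\begin{equation}
    \rho_i>\lambda\ \Rightarrow\ y_i=u_i,
    \qquad
    y_i>0\ \Rightarrow\ \lambda-\rho_i\le\omega .
    \label{eq:signs}
\end{equation}
For every feasible $x$ and every $i$, it follows that $(\rho_i-\lambda)(x_i-y_i)\le\omega y_i$. Indeed, the left side is at most $0$ if $\rho_i>\lambda$, and at most $(\lambda-\rho_i)y_i\le\omega y_i$ otherwise. Multiplying by $w_i$, summing, and applying Lemma~\ref{lem:price}, we get $v\cdot(x-y)\le\omega C$.

The best feasible allocation that agrees with $z^\gp$ outside $\Gm$ has value $V^\gp(C)+\Delta_\Gm(c^\star)$, by the definition of $\Delta_\Gm$. Hence
\[
    v\cdot y\ \le\ V^\gp(C)+\Delta_\Gm(c^\star)\ \le\ V^\star(C)\ \le\ v\cdot y+\omega C ,
\]
which proves~\eqref{eq:overlap}.

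Now let $\omega=0$. The four quantities above coincide, so $y$ is optimal, and Theorem~\ref{th:inner} gives (i) and (ii). By~\eqref{eq:signs}, $\lambda$ is a clearing price, witnessed by $y$. Finally, let $\nu^\star$ be any clearing price, witnessed by $z$. It is positive, since $\nu^\star=0$ would force the infeasible choice $z=u$. As $z_i>0$ implies $v_i\ge\nu^\star w_i$, we have $V^\star(C)\ge v\cdot z\ge\nu^\star\,w\cdot z=\nu^\star C$. Together with (i), this proves (iii).
\end{proof}

\section{Related Work}\label{sec:related}
\noindent
The closest work is~\cite{chakraborty2026}, which introduced the grouped rule and established these bounds; we know of no other proof of them. The example with $t=1$ in Theorem~\ref{th:tight} is taken from that paper. So is the idea of comparing with an allocation that differs from $z^\gp$ only on $\Gm$. The filling procedure is Dantzig's~\cite{dantzig1957}, and for $\omega=0$ our argument that $y$ is optimal is the standard one. Water-filling is a cost-weighted form of the uniform rule studied by Sprumont~\cite{sprumont1991}.

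The tools are classical. Lemma~\ref{lem:price} underlies Everett's multiplier method~\cite{everett1963}, and it appears in the proofs of~\cite[Lemma~1 and Proposition~13]{chakraborty2026} with an optimal multiplier as the price. Zipkin~\cite{zipkin1980} and Mendelssohn~\cite{mendelssohn1980} bounded the error of aggregated linear programs using prices that need not be optimal for the original program. Centring a bounded quantity at the midpoint of its range is a standard step for Gr\"uss-type inequalities, where the freedom to subtract a constant is known as Sonin's identity; see, for example,~\cite{dragomir2014}. Our price in Theorem~\ref{th:inner} is the harmonic mean of $\vrep/\whi$ and $\vrep/\wlo$, the point of that interval with the smallest worst-case relative error~\cite{polya1950}. Chakraborty notes this interpretation of the factor $\frac{\whi-\wlo}{\whi+\wlo}$ after deriving it, whereas here the harmonic mean is used to obtain the factor. None of the cited results is assumed in our proofs.

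\section{Evaluation}\label{sec:evaluation}
\noindent
Since the rule is unchanged, we compare the proofs with those of~\cite{chakraborty2026} and report no experiments.

\subsection{Intra-group loss}
\noindent
The original proof, in displays (14)--(22) of~\cite{chakraborty2026}, separates the value error from the cost error, shows that the optimum exhausts its share, and introduces the unused capacities $u_i-z_i$. It then derives four estimates, combines them into two bounds, and averages these with weights that eliminate $F^w_G$. In our terms, the two bounds correspond to the prices $\vrep/\wlo$ and $\vrep/\whi$, and the same weights average these prices to $\vrep/\bar w$. Starting from that price replaces all of these steps by the triangle inequality~\eqref{eq:net}. It also retains the distance $\|z^G-z^\wf\|_1$ in both terms of the bound.

\subsection{Tightness}
\noindent
For unit ceilings, the original upper bound sorts the costs, reduces to the breakpoints of a piecewise linear function, and verifies a polynomial inequality at each breakpoint. Here it follows from $\|z^G-z^\wf\|_1\le k-1$, and the values no longer have to be equal. One family of examples gives both lower bounds.

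\subsection{Localisation and overlap}
\noindent
In~\cite{chakraborty2026}, these results have separate proofs, both resting on a characterisation of the optimal solutions. The overlap proof applies the necessity half of that characterisation to the full problem and again to the boundary group. Theorem~\ref{th:localise} obtains both results from one application of Lemma~\ref{lem:price}. It needs neither the characterisation nor the concavity of $V^\star$.

\section{Summary}\label{sec:summary}
\noindent
At the price $2\vrep/(\whi+\wlo)$, every item of a group has net value at most $B_G$ in absolute terms. Two allocations of the same share therefore differ in value by at most $B_G$ times their $\ell_1$ distance, and the intra-group loss bound follows. The same price inequality gives the overlap bound for any metric grouping with a binding budget, and with it boundary localisation for order-compatible groupings. The running-time and stability results of~\cite{chakraborty2026} concern other properties of the rule and are not revisited here.

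\end{document}
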